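# Approximate Rank Formulas for Linear Matrix Functions: Four Terms versus Five

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimal rank of a linear matrix function $A+\sum_i B_iX_iC_i$ with $m$ rows and unrestricted coefficients. For four terms over an infinite field, a minimax formula in ranks of block matrices gives the minimal rank with additive error $O(m^{3/4})$. For rational coefficients, a randomized polynomial-time algorithm finds a rational value whose rank exceeds the complex minimum by $O(m^{3/4})$. Every homogeneous formula for four terms has a worst-case error of order at least $m^{1/3}$. For five terms over the complex numbers, no homogeneous formula has error $o(m)$, and approximation with error $m^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. Thus four is the largest number of unrestricted terms for which the matrix rank method determines the minimal rank up to a sublinear error.

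**Keywords:** *linear matrix function; minimal rank; fractional minimal rank; four subspace problem; approximation algorithm.*

**Mathematics Subject Classification (2020):** 15A03, 15A24, 15A83, 16G20, 68W25.

## 1 Introduction

Throughout, $\mathbb F$ is an infinite field, $r(A)$ is the rank of $A$, and $I_b$ is the identity matrix of order $b$. The *defect* of a matrix is the dimension of its left null space. For a space $U$ of row vectors and a space $\mathcal S$ of matrices, $U\mathcal S$ is the span of the products $uS$. A property holds *generically* if it holds on a nonempty Zariski open set. The constants in $O(\cdot)$ are absolute.

A linear matrix function (LMF) with $k$ terms has the form
$$f(X_1,\dots,X_k)=A+B_1X_1C_1+\dots+B_kX_kC_k, \tag{1}$$
where $A\in\mathbb F^{m\times n}$ and the $B_i,C_i$ are given. Its set of values is called its domain, and $\operatorname{mr}(f)$ denotes the least rank of a value.

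Guerarra, Allihoum and Kumar [8] use ranks of block matrices to decide when a one-term domain meets, or lies in, a two-term domain. Two domains meet exactly when the difference of the two functions has minimal rank zero. In general, this minimal rank is their distance in the rank metric. It is natural to ask how many terms the matrix rank method can handle.

Exact formulas for one and two terms can be found in Tian [17,18], and for triangular completion problems in Woerdeman [19]. Tian [17, Chapter 27] raised the problem for a larger number of unrestricted terms. When the number of terms is unbounded, the problem is NP-hard [1], and triangular subproblems do not even bound the minimal rank [16]. For the Sylvester residual, a natural identity conjectured by Lin and Wimmer has recently been disproved [15].

The formulas in [17,18,19] share one property. Let $f^{(b)}$ be obtained from $f$ by replacing each coefficient $M$ by $I_b\otimes M$. We call a real function $\Psi$ of the coefficients *homogeneous* if $\Psi(f^{(b)})=b\Psi(f)$. Ranks of block matrices built from the coefficients are homogeneous, and so are their linear combinations, suprema and infima. Following Grossmann and Woerdeman [7], who treated partial matrices, we define the *fractional minimal rank*
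$$\operatorname{fmr}(f)=\lim_{b\to\infty}\frac{\operatorname{mr}(f^{(b)})}{b}=\inf_b\frac{\operatorname{mr}(f^{(b)})}{b}.$$
The limit exists by subadditivity. If a homogeneous $\Psi$ approximates the minimal rank of all $k$-term functions with error $o(m)$, then letting $b\to\infty$ gives $\Psi=\operatorname{fmr}$. The reach of the method is therefore governed by the gap $\operatorname{mr}-\operatorname{fmr}$.

We express $\operatorname{fmr}$ by a minimax formula in ranks of block matrices (Theorem 8) and prove the following.

- For four terms, the gap is $O(m^{3/4})$ (Theorem 10). For rational data, a value of rank at most $\operatorname{fmr}(f)+O(m^{3/4})$ can be found in randomized polynomial time (Theorem 12).
- For four terms, the gap can be of order $m^{1/3}$ (Theorem 15).
- For five terms over $\mathbb C$, the gap can be of order $m$, and approximating $\operatorname{mr}$ within $m^{1-\varepsilon}$ is NP-hard (Theorem 17).

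The errors are additive in $m$, so the upper bounds are informative when the minimal rank is large compared with $m^{3/4}$. We know of no published guarantee of this kind for four unrestricted terms.

Several ideas come from earlier work. Cutting representations of tame quivers into small pieces is due to Elek [3] and Eckert [2]; we need a version that also counts the types of pieces. Lemma 5 adapts the shrunk subspace and Wong sequence arguments for noncommutative rank [4,10]. Theorem 8 is related to the asymptotic embedding criteria of [11]. The use of orthogonal projections in Lemma 16 follows Lubotzky and Zelmanov [13].

Section 2 collects known results. Section 3 contains the formula, the error bound and the algorithm. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Preliminaries

A *frame* is a tuple $G=(G_1,\dots,G_k)$ of matrices $G_i\in\mathbb F^{d_0\times d_i}$ of full column rank, where $d_i=0$ is allowed. Its *dimension* is $d_0=d_0(G)$. Direct sums are formed blockwise. An *embedding* of $G'$ in $G$ consists of matrices $E_0,\dots,E_k$ of full row rank with $E_0G_i=G_i'E_i$. It is an isomorphism if these matrices are square. Every subspace of $\mathbb F^{1\times d_0}$, together with its images under the $G_i$, defines an embedded frame.

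For $k=4$ and a square matrix $T$, put
$$H(T)=\left(\begin{bmatrix}I\\0\end{bmatrix},\begin{bmatrix}0\\I\end{bmatrix},\begin{bmatrix}I\\I\end{bmatrix},\begin{bmatrix}I\\T\end{bmatrix}\right).$$
We write $H(g)$ when $T$ is multiplication by $t$ on $\mathbb F[t]/(g)$. The solution of the four subspace problem gives the following.

**Lemma 1** [6,14] *Let $k=4$. There are an absolute integer $c_0$ and an explicit list $\mathcal L$ of frames with entries $0,\pm1$ such that:*

*(i) every frame is isomorphic to a direct sum of members of $\mathcal L$ and one, possibly empty, frame $H(T)$;*

*(ii) $\mathcal L$ has at most $c_0$ members of each dimension;*

*(iii) for $G\in\mathcal L$, the rows and columns of $[G_1\ G_2\ G_3\ G_4]$ can be given integer positions, with at most $c_0$ rows per position, so that the row and column of each nonzero entry have positions differing by at most $c_0$.*

Parts (ii) and (iii) are read off from the canonical matrices. They form finitely many series, each assembled from a bounded number of identity and shift blocks with a bounded border.

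A *trajectory of length $e$* of a subspace $R\subseteq V\oplus V$ is a sequence $(v_1,\dots,v_e)$ in $V$ with all $(v_j,v_{j+1})\in R$.

**Lemma 2** [5] *Suppose that $V$ is finite-dimensional and that $R$ has no nonzero trajectory of some given length. Then $V$ has a basis which is a union of $\dim V-\dim R$ trajectories.*

This is Kronecker's canonical form for the two projections $R\to V$. Indeed, a nonzero block with $\dim R'\ge\dim V'$ has nonzero trajectories of every length, by counting equations. Each remaining block has one trajectory as a basis.

**Lemma 3** [10] *Given a basis of a space $\mathcal S$ of rational matrices, a rational subspace $U$ maximizing $\dim U-\dim U\mathcal S$ can be computed in deterministic polynomial time.*

Let $\|\cdot\|_F$ be the Frobenius norm. We call unitary matrices $T_1,\dots,T_l$ of order $N$ *$\gamma$-expanding* if
$$\Big\|M-\frac{\operatorname{tr}M}{N}I\Big\|_F^2\le\gamma\sum_j\|MT_j-T_jM\|_F^2\qquad\text{for all }M\in\mathbb C^{N\times N}.$$

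**Lemma 4** *(a)* [9] *For some fixed $l$ and $\gamma$, such tuples exist for arbitrarily large $N$.*

*(b) For $N=2^\ell$, the $2\ell$ matrices acting as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ or $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ on one factor of $(\mathbb C^2)^{\otimes\ell}$ are $\frac14$-expanding.*

For (b), the products of these matrices give an orthogonal basis of $\mathbb C^{N\times N}$. Each basis element commutes or anticommutes with each $T_j$, and each nonscalar one anticommutes with some $T_j$.

## 3 Minimal Rank of Linear Matrix Functions with Four Terms

We first prove a formula for $\operatorname{fmr}$ that holds for any number of terms. We then show that for four terms its solutions can be rounded with a small loss.

Let $\mathcal S_1,\dots,\mathcal S_\tau$ be spaces of matrices with a common number of columns, where the members of $\mathcal S_j$ have $d_j\le\Delta$ rows. For $x\in\mathbb R_{\ge0}^\tau$, put
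$$\delta(x)=\max_{U_j\subseteq\mathbb F^{1\times d_j}}\Big\{\sum_jx_j\dim U_j-\dim\sum_jU_j\mathcal S_j\Big\}, \tag{2}$$
where the $U_j$ are subspaces. For an integer vector $y\ge0$, a *$y$-stack* consists of $y_j$ members of each $\mathcal S_j$, placed one under another. The point of the next lemma is that its error does not depend on $y$.

**Lemma 5** *Every $y$-stack has defect at least $\delta(y)$. A generic $y$-stack has defect at most $\delta(y)+\tau\Delta^2$.*

**Proof.** A $y$-stack maps $\bigoplus_jU_j^{y_j}$ into $\sum_jU_j\mathcal S_j$. This proves the first assertion.

For each $j$, fix a basis of $\mathcal S_j$ and a sequence of linear combinations of this basis, with all coefficients independent indeterminates. For an integer vector $z\ge y$, let $\Sigma(z)$ be the stack of the first $z_j$ members of each sequence. Let $U_j(z)$ be the span of the components, in all blocks of type $j$, of all left null vectors of $\Sigma(z)$. These subspaces increase with $z$. They are defined over the field $\mathbb K_z$ generated by the indeterminates in $\Sigma(z)$.

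Start at $z=y$. As long as adding one block enlarges some $U_j(z)$, add that block. The process stops after at most $\tau\Delta$ steps. For the final $z$, put $U_j=U_j(z)$ and $\mathcal U=\bigoplus_jU_j^{z_j}$. We claim that
$$\mathcal U\,\Sigma(z)=\sum_jU_j\mathcal S_j. \tag{3}$$

The inclusion $\subseteq$ is clear. Let $w\Sigma(z)=0$, and differentiate with respect to the coefficient of a basis matrix $S$ in one block. If $w'$ is the component of $w$ in that block, we obtain $w'S=-(\partial w)\Sigma(z)$. Hence $U_j\mathcal S_j$ lies in the row space of $\Sigma(z)$.

Take $u\in U_j$ over $\mathbb K_z$, and let $S'=\sum_a\xi_aS_a$ be the next block of type $j$. Then $uS'=v\Sigma(z)$ for some $v$, and $(v,-u)$ is a null vector of the enlarged stack. By the stopping rule, $v\in\mathcal U$. Thus $\sum_a\xi_auS_a\in\mathcal U\Sigma(z)$. This subspace is defined over $\mathbb K_z$, and the $\xi_a$ are independent over that field. So each $uS_a$ lies in it, which proves (3).

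The left null space of $\Sigma(z)$ lies in $\mathcal U$. By (3), its dimension is
$$\sum_jz_j\dim U_j-\dim\sum_jU_j\mathcal S_j.$$
Specialize the indeterminates in $\mathbb F$ so that bases of the $U_j$ stay defined and independent. The last dimension cannot increase, so the displayed number is at most $\delta(y)+\tau\Delta\cdot\Delta$. Finally, the defect of $\Sigma(y)$ is at most that of $\Sigma(z)$, and a generic specialization preserves its rank. $\square$

Let $f$ be as in (1). A *solution for $f$ on a frame $G$* is a tuple $(W_0,\dots,W_k)$ such that
$$W_0B_i=G_iW_i\quad(1\le i\le k),\qquad W_0A+\sum_{i=1}^kG_iY_iC_i=0 \tag{4}$$
for some matrices $Y_i$. The solutions form a linear space. We write $\kappa_i$ for the defect of $W_i$, and $\mathcal S_i(G)$ for the space of all $W_i$ that occur. Three properties follow directly from (4).

- A solution on a direct sum is a stack of solutions on the summands.
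- A solution for $f^{(b)}$ consists of $b$ solutions for $f$, side by side.
- An embedding of $G'$ in $G$ turns a solution $(W_i)$ on $G$ into a solution $(E_iW_i)$ on $G'$, with no larger defects.

**Lemma 6** *(a) From a solution on $G$ one obtains, by linear algebra, a value of $f$ of rank at most $m-d_0(G)+\sum_{i=0}^k\kappa_i$.*

*(b) Some frame of dimension $m-\operatorname{mr}(f)$ carries a solution with all defects zero.*

**Proof.** (a) Choose $W_i^-$ with $W_iW_i^-W_i=W_i$, and put $X_i=W_i^-Y_i$. By (4),
$$W_0f(X)=-\sum_{i=1}^kG_i(I-W_iW_i^-)Y_iC_i.$$
This matrix has rank at most $\sum_{i\ge1}\kappa_i$. Now use $r(f(X))\le m-r(W_0)+r(W_0f(X))$.

(b) Let the rows of $W_0$ be a basis of the left null space of a value $f(X)$ of least rank. Take full rank factorizations $W_0B_i=G_iW_i$, and put $Y_i=W_iX_i$. $\square$

A *weight* $x$ assigns numbers $x_G\ge0$ to finitely many frames. Put $|x|=\sum_Gx_Gd_0(G)$. For $0\le i\le k$, let $\delta_i(x)$ be the function (2) formed from the spaces $\mathcal S_i(G)$. Each $\delta_i$ is nonnegative, convex and nondecreasing. Taking full subspaces in (2) gives
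$$\delta_0(x)\ge|x|-m. \tag{5}$$
For an integer weight $y$, let $G(y)$ be the direct sum of $y_G$ copies of each $G$.

**Lemma 7** *Let $y$ be an integer weight on $\tau$ frames of dimension at most $\Delta$, and let $b\ge1$ be an integer.*

*(a) Every solution for $f^{(b)}$ on $G(y)$ has $\kappa_i\ge b\delta_i(y/b)$. A generic one has $\kappa_i\le b\delta_i(y/b)+\tau\Delta^2$ for all $i$.*

*(b) If $G(y')$ embeds in $G(y)$, then $\delta_i(y'/b)\le\delta_i(y/b)$.*

**Proof.** Passing from $f$ to $f^{(b)}$ multiplies each $\dim\sum_GU_G\mathcal S_i(G)$ by $b$. So (a) is Lemma 5.

For (b), restrict a generic solution for $f^{(lb)}$ from $G(ly)$ to $G(ly')$. By (a),
$$lb\,\delta_i(y'/b)\le lb\,\delta_i(y/b)+\tau\Delta^2.$$
Divide by $lb$ and let $l\to\infty$. $\square$

**Theorem 8** *For any number of terms,*
$$\operatorname{fmr}(f)=m-\sup|x|, \tag{6}$$
*where the supremum is over the weights that satisfy*
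$$\sum_Gx_G\dim U_G\le\dim\sum_GU_G\mathcal S_i(G) \tag{7}$$
*for all $0\le i\le k$ and all subspaces $U_G\subseteq\mathbb F^{1\times d_i(G)}$.*

**Proof.** Condition (7) says that all $\delta_i(x)$ vanish. Give weight $1/b$ to the frame supplied by Lemma 6(b) for $f^{(b)}$. By Lemma 7(a), this weight satisfies (7), and $|x|=m-\operatorname{mr}(f^{(b)})/b$.

Conversely, let $x$ satisfy (7), and put $y=\lfloor bx\rfloor$. Then $\delta_i(y/b)=0$. Lemmas 6(a) and 7(a) give
$$\operatorname{mr}(f^{(b)})\le bm-|y|+(k+1)\tau\Delta^2,$$
where $\tau$ and $\Delta$ depend only on $x$. Divide by $b$ and let $b\to\infty$. $\square$

**Remark 3.1** The right side of (7) is a difference of two ranks of block matrices. To see this, take an independent copy of (4) for each basis vector of each $U_G$, and write all rows of the unknowns as one row vector $z$. The equations become $z\Pi=0$, and the space in (7) is $\{z\Theta:z\Pi=0\}$. Its dimension is $r[\Pi\ \ \Theta]-r(\Pi)$. The blocks of $\Pi$ and $\Theta$ are scalar multiples of $A$, $B_i$, $C_i$ and identity matrices, with scalars independent of $f$.

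We now take $k=4$; fewer terms are covered by adding zero terms. Let $P_e$ be the space of polynomials of degree less than $e$. Let $J_e$ be the frame of dimension $2e$ given by the four maps
$$(u,v)\mapsto u,\quad v,\quad u+v,\quad u+tv$$
from $P_e\oplus P_e$ onto $P_e,P_e,P_e,P_{e+1}$. For an integer $D\ge1$, let $\mathcal L_D$ consist of $J_1,\dots,J_D$ and the members of $\mathcal L$ of dimension at most $c_0D$.

**Lemma 9** *Every frame of dimension $d$ has an embedded frame of dimension $d-O(d/D)$ which is a direct sum of members of $\mathcal L_D$ and frames $H(p^j)$. Here the $p$ are monic irreducible polynomials, and all the $p^j$ divide one polynomial of degree less than $D$. In particular, $O(D)$ types of summands occur, each of dimension $O(D)$.*

**Proof.** Decompose the frame by Lemma 1.

*Step 1: the summands in $\mathcal L$.* Delete the rows whose positions lie in $2c_0$ consecutive residue classes modulo $D$, or all rows if $D\le2c_0$. By averaging, the classes can be chosen so that at most a fraction $2c_0/D$ of the rows is lost.

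The remaining rows fall into runs of at most $c_0D$ rows, and no column has nonzero entries in two runs. They therefore span an embedded direct sum of frames of dimension at most $c_0D$. Decompose these again by Lemma 1. We now have members of $\mathcal L_D$ and one frame $H(T)$, where $T$ has order $a\le d/2$.

*Step 2: the summand $H(T)$.* First consider $H(g)$. Split the basis $1,t,\dots,t^{\deg g-1}$ into consecutive groups of $D+1$ elements, the last possibly shorter. A group $t^l,\dots,t^{l+e}$ carries a copy of $J_e$, embedded by multiplication by $t^l$. These copies form a direct sum. Each group loses two dimensions, so the loss is at most
$$2(\deg g/D+1). \tag{8}$$

Let $g_1,g_2,\dots$ be the invariant factors of $T$, ordered so that $g_{j+1}\mid g_j$ and continued by $1$. Put $u=\lfloor a/D\rfloor$. Cut $H(g_1),\dots,H(g_u)$ as above, losing at most $4a/D$ dimensions. All other invariant factors divide $g_{u+1}$, and $\deg g_{u+1}\le a/(u+1)<D$. Split their frames into primary summands $H(p^j)$. $\square$

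**Theorem 10** *There is an absolute constant $C$ such that every LMF with at most four terms and $m$ rows, over an infinite field, satisfies*
$$\operatorname{fmr}(f)\le\operatorname{mr}(f)\le\operatorname{fmr}(f)+Cm^{3/4}.$$

**Proof.** The first inequality holds by definition. For the second, put $D=\lceil m^{1/4}\rceil$ and
$$\Phi(x)=m-|x|+2\sum_{i=0}^4\delta_i(x).$$

Let $x$ be a weight such that $bx$ is integral. Apply Lemma 9 to $G(bx)$, obtaining an embedded frame $G(y')$, and put $y=\lfloor y'/b\rfloor$. Lemma 7(b) and monotonicity give $\delta_i(y)\le\delta_i(x)$. Since there are $O(D)$ types, each of dimension $O(D)$,
$$|y|\ge|x|-O(|x|/D+D^2).$$
By Lemma 7(a), a generic solution for $f$ on $G(y)$ has $\kappa_i\le\delta_i(x)+O(D^3)$. Lemma 6(a) then produces $X$ with
$$r(f(X))\le\Phi(x)+O(|x|/D+D^3). \tag{9}$$

For the weight in the first part of the proof of Theorem 8, we have $|x|\le m$ and $\Phi(x)=\operatorname{mr}(f^{(b)})/b$. Taking the infimum over $b$ in (9) proves the theorem. $\square$

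By transposition, $m$ may be replaced by $\min(m,n)$. We use a subscript to indicate the field over which the variables range.

**Corollary 11** *Let $f$ have at most four terms and coefficients in $\mathbb F$, and let $\mathbb E$ be an extension field of $\mathbb F$. Then*
$$\operatorname{fmr}_{\mathbb F}(f)\le\operatorname{mr}_{\mathbb E}(f)\le\operatorname{mr}_{\mathbb F}(f)\le\operatorname{mr}_{\mathbb E}(f)+Cm^{3/4}.$$

**Proof.** By the Nullstellensatz, there is a value of rank at most $\operatorname{mr}_{\mathbb E}(f)$ over some extension of $\mathbb F$ of finite degree $b$. Replacing each entry by its multiplication matrix gives $\operatorname{mr}_{\mathbb F}(f^{(b)})\le b\operatorname{mr}_{\mathbb E}(f)$. This proves the first inequality. The second is clear, and the third follows from the first and Theorem 10. $\square$

**Theorem 12** *There is a randomized polynomial-time algorithm with the following property. Given an LMF with at most four terms, $m$ rows and rational coefficients, it returns rational $X_1,\dots,X_4$ such that, with probability at least $2/3$,*
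$$r(f(X))\le\operatorname{fmr}_{\mathbb Q}(f)+O(m^{3/4})\le\operatorname{mr}_{\mathbb C}(f)+O(m^{3/4}).$$

**Proof.** We work over $\mathbb Q$ and keep $D$ and $\Phi$ as above.

*Step 1: a short list of frames.* For a solution on $H(T)$, place the two halves of $W_0$, the other $W_i$ and the $Y_i$ side by side in one matrix $Z$. Then (4) reads
$$Z\Pi_0+TZ\Pi_1=0, \tag{10}$$
where $\Pi_0$ and $\Pi_1$ depend only on $f$. Compute a nonzero minor $\pi(t)$ of largest possible order of the pencil $\Pi_0+t\Pi_1$, and factor it in polynomial time [12]. Let $\mathcal F$ consist of $\mathcal L_D$ and the frames $H(p^j)$, where $p$ is an irreducible factor of $\pi$ and $\deg p^j<D$. This list has polynomial size. We claim that
$$\min_{x\in[0,m]^{\mathcal F}}\Phi(x)\le\operatorname{fmr}(f)+O(m^{3/4}). \tag{11}$$

Choose $b$ with $\operatorname{mr}(f^{(b)})/b\le\operatorname{fmr}(f)+1$. Take the solution of Lemma 6(b) for $f^{(b)}$ and apply Step 1 of Lemma 9. Up to similarity, $T=T_1\oplus T_2$, where $\pi(T_1)$ is nilpotent and $\pi(T_2)$ is invertible.

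Let the rows of $\Lambda(t)=\sum_j\Lambda_jt^j$ be a basis of the left kernel of $\Pi_0+t\Pi_1$ over $\mathbb Q[t]$. The nonzero invariant factors of this pencil divide $\pi$. Its Smith form therefore shows that every solution of (10) for $T_2$ has the form
$$Z=\sum_jT_2^jZ'\Lambda_j.$$
With $Z'$ fixed, this expression remains a solution when $T_2$ is replaced by any matrix of the same order. Apply this to each of the $b$ parts of our solution. For a generic replacement, all defects stay zero and the new matrix has a single nontrivial invariant factor. By (8), its frame can be cut into frames $J_e$ with loss $O(bm/D+1)$.

Apply Step 2 of Lemma 9 to $T_1$. All summands now belong to $\mathcal F$. Their multiplicities, divided by $b$, form a weight with all $\delta_i$ zero and $|x|\ge m-\operatorname{fmr}(f)-O(m/D+1)$. By (5), this weight lies in the box. This proves (11).

*Step 2: minimizing $\Phi$.* Now let $b$ be any positive integer, and let $x$ be a point of the box with $bx$ integral. Apply Lemma 3 to the space of matrices $W_i$ of solutions for $f^{(b)}$ on $G(bx)$. Let $U_G$ be the span of the components of type $G$ of the resulting subspace $U$. Enlarging $U$ to $\bigoplus_GU_G^{bx_G}$ does not change its image. Hence the $U_G$ attain the maximum defining $\delta_i(x)$.

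We thus obtain $\Phi(x)$ and an integer subgradient. The norm of the subgradient is at most a polynomially bounded integer $L$, independent of $b$.

Take $b=L^2$, and run the projected subgradient method on the box, starting at $0$ with step $1/b$. All iterates have $bx$ integral. After $K=bm^2|\mathcal F|$ steps, the standard estimate bounds the error of the best iterate by
$$\frac{bm^2|\mathcal F|}{2K}+\frac{L^2}{2b}=1.$$
This iterate satisfies $\Phi(x)\le\Phi(0)=m$. Since (5) gives $\Phi(x)\ge|x|-m$, we also have $|x|\le2m$.

*Step 3: rounding.* Round $x$ as in Theorem 10. Only Step 2 of Lemma 9 is needed, and it requires only integer arithmetic on multiplicities and degrees. Choose a random solution on $G(y)$. The required ranks are guaranteed by the nonvanishing of five minors, each of order at most $2m$. By the Schwartz–Zippel lemma, coordinates drawn uniformly from $\{1,\dots,30m\}$ succeed with probability at least $2/3$.

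Lemma 6(a) gives $X$. The theorem follows from (9), (11) and Corollary 11. $\square$

The next lemma lets us treat functions in which an unknown occurs several times. For these, $\operatorname{mr}$, $\operatorname{fmr}$ and the superscript $(b)$ have the same meanings as before.

**Lemma 13** *Let $h(X)=A+\sum_{j=1}^sB_jXC_j$ with $A\in\mathbb F^{m\times n}$, where $s=2$ or $s\ge3$ is odd. There is an explicit LMF $f$ of size $sm\times sn$ such that*
$$\operatorname{mr}(f^{(b)})=\lceil\operatorname{mr}(h^{(b)})/s\rceil\qquad\text{for all }b.$$
*It has four terms if $s=2$, and five terms otherwise.*

**Proof.** We first choose subspaces $V_i\subseteq\mathbb F^s$ such that only scalar maps preserve all of them. For $s=2$, take three distinct lines. For $s=2e+1$, take in $P_{e+1}\oplus P_e$ the two summands and the subspaces $\{(u,u):u\in P_e\}$ and $\{(tu,u):u\in P_e\}$. A map preserving these four has the form $\varphi\oplus\varphi|_{P_e}$, with $\varphi(t^j)=t^j\varphi(1)$ for $j\le e$. The degree bound forces $\varphi(1)$ to be constant.

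Let $Q_i$ have column space $V_i$, and let $Q_i'$ have right null space $V_i$. Under the trace pairing, the annihilator of $\{\sum_iQ_iZ_iQ_i'\}$ consists of the maps preserving all $V_i$. So this space consists of the matrices of trace zero. Put
$$f=\operatorname{diag}(A,0,\dots,0)+\sum_i(Q_i\otimes I_m)X_i(Q_i'\otimes I_n)+\begin{bmatrix}B_1\\\vdots\\B_s\end{bmatrix}X\begin{bmatrix}C_1&\cdots&C_s\end{bmatrix}.$$
Its values are exactly the $s\times s$ block matrices $M$ whose diagonal blocks add up to a value of $h$.

This sum has rank at most $s\,r(M)$. Conversely, a matrix of rank $\rho$ can be written as $\sum_{j=1}^sK_jL_j$, where each $K_j$ has $\lceil\rho/s\rceil$ columns. Then $M=(K_iL_j)_{i,j}$ has rank at most $\lceil\rho/s\rceil$. Finally, the construction commutes with $h\mapsto h^{(b)}$ up to permutations of rows and columns. $\square$

**Corollary 14** *For rational coefficients and values with $m$ rows, each of the following minima over $\mathbb C$ can be attained within $O(m^{3/4})$ by a randomized polynomial-time algorithm:*

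*(a) the rank distance between the domains of two LMFs having at most four terms in total;*

*(b) the minimal rank of a partial matrix whose unknown entries form a union of four submatrices;*

*(c) the minimal rank of the generalized Sylvester residual $A+B_1XC_1+B_2XC_2$.*

**Proof.** Parts (a) and (b) are instances of Theorem 12. For (c), apply that theorem to the function in Lemma 13 and add the two diagonal blocks of the result. $\square$

## 4 Limits of the Matrix Rank Method

We first show that a power of $m$ is necessary in Theorem 10.

**Theorem 15** *There is an absolute $c>0$ such that, over every infinite field and for arbitrarily large $m$, some four-term LMF with $m$ rows satisfies $\operatorname{mr}(f)-\operatorname{fmr}(f)\ge cm^{1/3}$.*

**Proof.** Fix $D\ge4$. For $D\le a\le2D$, let $V_a=\bigwedge^2\mathbb F^a$. Put $V=\bigoplus_aV_a$ and $v=\dim V$. A *skew sequence* in $V_a$ is a sequence $(\epsilon_1\wedge w,\dots,\epsilon_a\wedge w)$, where $w\in\mathbb F^a$ and the $\epsilon_j$ are the standard basis vectors.

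For $2\le e\le2D+1$, let $Z_e\subseteq V^e$ consist of the sequences whose component in $V_a$ is arbitrary for $a>e$, skew for $a=e$, and zero for $a<e$. In particular, $Z_{2D+1}=0$.

*The function.* Identify $V$ with $\mathbb F^{1\times v}$. For each $e$, take a basis of the linear forms $\varphi(v_1,\dots,v_e)=\sum_jv_j\varphi_j$ that vanish on $Z_e$. To each form attach the block
$$\begin{bmatrix}\varphi_1&\varphi_2+\xi_2&\cdots&\varphi_{e-1}+\xi_{e-1}\\-\xi_2&-\xi_3&\cdots&\varphi_e\end{bmatrix},$$
with its own unknown columns $\xi_2,\dots,\xi_{e-1}$. For $e=2$, the block is the single column $\left[\begin{smallmatrix}\varphi_1\\\varphi_2\end{smallmatrix}\right]$. Placed side by side, these blocks form a function $h$ as in Lemma 13, with $s=2$ and $2v$ rows.

A subspace $R\subseteq V\oplus V$ annihilates some value of this block if and only if $\varphi$ vanishes on its trajectories of length $e$. Indeed, consider the form $\sum_{j<e}u_j\varphi_j+w_{e-1}\varphi_e$ on tuples $((u_j,w_j))_{j<e}\in R^{e-1}$. Both conditions say that it factors through the differences $u_j-w_{j-1}$.

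Hence $\operatorname{mr}(h)=2v-\max\dim R$, where $R$ ranges over the subspaces whose trajectories of each length $e$ lie in $Z_e$. The same description holds for $h^{(b)}$, with $V^b$ and $Z_e^b$ in place of $V$ and $Z_e$. Put $q^*=\sum_{a=D}^{2D}(a-1)/2$.

*The fractional bound.* A subspace $U\subseteq\mathbb F^a$ of dimension $u$ satisfies
$$\dim(U\wedge\mathbb F^a)=ua-\tfrac12u(u+1)\ge\tfrac12u(a-1). \tag{12}$$
Let $b$ be even. Take $b(a-1)/2$ generic sequences in $V_a^b$ that are skew in each coordinate. By (12) and Lemma 5, the stack of their vectors has defect at most $a^2$. After discarding at most $a^2$ sequences, the remaining vectors are independent.

Do this for every $a$, and let $R$ be spanned by all pairs of consecutive vectors. By independence, every trajectory of $R$ is a linear combination of consecutive segments of the chosen sequences. So $R$ is allowed. Its dimension is at least $b(v-q^*)$ minus a number independent of $b$. Therefore
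$$\operatorname{fmr}(h)\le v+q^*.$$

*The integral bound.* Let $R$ be optimal for $h$. By Lemma 2, $V$ has a basis made of $q=v-\dim R$ trajectories, and $\operatorname{mr}(h)=v+q$. Let $n_a$ of them have length $a$. Put $V_a=0$ for $a<D$, and
$$\sigma_a=\sum_{e\le a}(en_e-\dim V_e),\qquad\text{so that}\quad\sigma_0=\sigma_{2D}=0.$$

Project the basis onto $\bigoplus_{e\le a}V_e$. Trajectories longer than $a$ vanish, so $\sigma_a\ge0$. For $a\ge D$, those of length $a$ become skew sequences in $V_a$. By the equality in (12), they span at most $an_a-\frac12\min(n_a,a)^2$ dimensions. Hence $\sigma_a\ge\frac12\min(n_a,a)^2$.

If $n_a\ge a/4$, this gives $\sigma_a\ge a^2/32$. Otherwise $\sigma_{a-1}\ge\dim V_a-an_a\ge a^2/8$. Thus $\sigma_{a-1}+\sigma_a\ge D^2/32$ for $D\le a\le2D$, and $\sum_a\sigma_a\ge D^3/64$. Summation by parts yields
$$q-q^*=\sum_{a=1}^{2D}\frac{\sigma_a-\sigma_{a-1}}{a}=\sum_{a=1}^{2D-1}\frac{\sigma_a}{a(a+1)}\ge\frac D{256}.$$

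The four-term function given by Lemma 13 has $m=4v=O(D^3)$ rows and gap at least $D/512$. $\square$

For five terms, we use expanding tuples to force unknown matrices to be nearly scalar. In the next lemma, matrices act on columns.

**Lemma 16** *Let $T_1,\dots,T_l$ be $\gamma$-expanding, let $X\in\mathbb C^{N\times N}$, and put $\rho=\sum_jr(XT_j-T_jX)$. Then $r(X-\lambda I)\le400\gamma\rho$ for some $\lambda\in\mathbb C$.*

**Proof.** Put $q=\lfloor200\gamma\rho\rfloor$. We may assume $2q<N$, since otherwise the claim is trivial. Choose $\lambda$ to minimize the $(q+1)$st largest singular value $\sigma$ of $X-\lambda I$. It suffices to show that $\sigma=0$.

Suppose $\sigma>0$, and put $Z=(X-\lambda I)/\sigma$. Let $P$ be the orthogonal projection onto the graph of $Z$. Its first block column consists of $P_1=(I+Z^*Z)^{-1}$ and $P_2=ZP_1$.

The graph meets its image under $T_j\oplus T_j$ in codimension $\rho_j=r(XT_j-T_jX)$. The commutator of $P$ and $T_j\oplus T_j$ therefore has squared Frobenius norm at most $2\rho_j$. With $a_i=\operatorname{tr}P_i/N$, expansion gives
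$$\|P_1-a_1I\|_F^2+\|P_2-a_2I\|_F^2\le2\gamma\rho.$$
So there is a subspace $E$ of codimension at most $q$ on which both $P_i-a_iI$ have operator norm at most $1/10$.

At least $N-q$ eigenvalues of $P_1$ are at least $1/2$. The span of their eigenvectors meets $E$ nontrivially, so $a_1\ge2/5$. Also, $|a_2|\le\|P_2\|\le1/2$. For $u\in E$ we obtain $\|P_1u\|\ge\frac3{10}\|u\|$ and
$$\Big\|\Big(Z-\frac{a_2}{a_1}I\Big)P_1u\Big\|=\Big\|(P_2-a_2I)u-\frac{a_2}{a_1}(P_1-a_1I)u\Big\|\le\frac9{40}\|u\|.$$
Thus $Z-(a_2/a_1)I$ has norm at most $3/4$ on $P_1E$, which has codimension at most $q$. Replacing $\lambda$ by $\lambda+\sigma a_2/a_1$ decreases $\sigma$, a contradiction. $\square$

**Theorem 17** *Consider five-term LMFs over $\mathbb C$ with values of size $m\times m$.*

*(a) There is an absolute $c>0$ such that, for arbitrarily large $m$, some such function satisfies $\operatorname{mr}(f)-\operatorname{fmr}(f)\ge cm$. Hence no homogeneous formula approximates the minimal rank with error $o(m)$.*

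*(b) For every fixed $\varepsilon>0$, it is NP-hard to compute a number within $m^{1-\varepsilon}$ of $\operatorname{mr}(f)$, even for integer coefficients.*

**Proof.** Several unknown matrices can be regarded as blocks of one unknown. A zero term can be added to make the number $s$ of occurrences odd. So Lemma 13 applies to the functions below.

(a) Take a tuple from Lemma 4(a). Let $h(X,Y)$ be block diagonal, with blocks
$$XT_j-T_jX,\quad YT_j-T_jY\quad(1\le j\le l),\qquad\begin{bmatrix}I&X\\X&0\end{bmatrix},\qquad\begin{bmatrix}I&0&Y\\0&I&X\\X&Y&I\end{bmatrix}.$$
Its rank is $3N+\eta$, where $\eta$ is the sum of the ranks of the commutators, of $X^2$, and of $I-XY-YX$.

By Lemma 16, there are scalars $\lambda,\mu$ with $r(X-\lambda I)+r(Y-\mu I)\le400\gamma\eta$. At least one of $\lambda^2$ and $1-2\lambda\mu$ is nonzero. Comparing the corresponding scalar matrix with $X^2$ or $I-XY-YX$ gives $N\le(1+800\gamma)\eta$. Therefore
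$$\operatorname{mr}(h)\ge3N+\frac N{1+800\gamma}.$$

For $h^{(2)}$, take $X=\left[\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right]$ and $Y=\left[\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right]$. They commute with every $I_2\otimes T_j$ and satisfy $X^2=0$ and $XY+YX=I$. So $\operatorname{fmr}(h)\le3N$.

Since $s$ and $\gamma$ are constants, Lemma 13 gives a five-term function of order $O(N)$ whose gap is at least a constant multiple of $N$. The last assertion of (a) follows because a homogeneous formula with error $o(m)$ would equal $\operatorname{fmr}$.

(b) We reduce from the NP-complete problem PARTITION. Given integers $a_1,\dots,a_\nu$, it asks whether $\sum_ia_i\lambda_i=0$ for some signs $\lambda_i=\pm1$. Take the tuple of Lemma 4(b), with $N=2^\ell$. Let $h$ be block diagonal, with blocks
$$X_iT_j-T_jX_i\quad(\text{all }i,j),\qquad\begin{bmatrix}I&X_i\\X_i&I\end{bmatrix}\quad(\text{all }i),\qquad\sum_ia_iX_i.$$
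Its rank is $\nu N+\eta$, where $\eta$ is the sum of the ranks of the commutators, of the $I-X_i^2$, and of $\sum_ia_iX_i$.

If suitable signs exist, then $X_i=\lambda_iI$ gives $\operatorname{mr}(h)=\nu N$. Suppose they do not. For any $X_i$, Lemma 16 gives scalars with $\sum_ir(X_i-\lambda_iI)\le100\eta$. Some $1-\lambda_i^2$, or $\sum_ia_i\lambda_i$, is nonzero. Hence $N\le101\eta$, and $\operatorname{mr}(h)\ge\nu N+N/101$.

Here $s=O(\ell\nu)$. Lemma 13 gives a five-term function with integer coefficients and order $m=O(\ell^2\nu^2N)$. Its minimal rank is $\lceil\nu N/s\rceil$ in the first case. In the second case it is larger by at least $N/(101s)-1$. For fixed $\varepsilon$, we can choose $N$ polynomial in $\nu$ so that this difference exceeds $2m^{1-\varepsilon}$. An approximation within $m^{1-\varepsilon}$ then decides the instance. $\square$

## 5 Conclusion

Over $\mathbb C$, a homogeneous rank formula determines the minimal rank of all $k$-term linear matrix functions with error $o(m)$ if and only if $k\le4$. For four terms, formula (6) has error $O(m^{3/4})$, and for rational data a value of that accuracy can be constructed in randomized polynomial time. For five terms, every fixed power saving over the trivial error $m$ is NP-hard to achieve.

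We have not determined the exact order of the four-term gap. It lies between $m^{1/3}$ and $m^{3/4}$. Our arguments also leave open whether the gap can be bounded in terms of the fractional minimal rank alone.
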